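# A One-Identity Proof of the Relation between Label Distribution Learning and Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**—A model trained by Label Distribution Learning (LDL) is often used as a classifier by keeping only its top labels. The main theorem of Wang, Geng, and Xue justifies this practice: the excess error of the classifier is controlled by the expected $L_1$-norm loss of the model, for both single-label and multi-label problems. We prove this theorem from one identity, which splits the excess error into three inner products. The first is nonpositive, and the other two give the two terms of the bound. The proof uses no auxiliary lemma, no case distinction, and no assumption on how the label distribution ranks the labels. It also leads to the optimal constants. Finally, we derive the three generalization bounds of the same paper from one lemma, with linear rather than quadratic dependence on the number of labels.

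**Index Terms**—Label Distribution Learning (LDL), Classification, Plug-in Rule, Excess Error, Generalization

## 1 Introduction

An instance is often described by several labels to unequal degrees. Label Distribution Learning (LDL) [4] records these degrees in a probability vector and trains a model to predict it. For Single-Label Learning (SLL) or Multi-Label Learning (MLL), the labels with the largest predicted degrees are then returned.

Training and prediction are therefore judged differently. Suppose that three labels are present with probabilities $0.9$, $0.6$, and $0.3$, which normalize to $[1/2,1/3,1/6]^\top$. The prediction $[0.50,0.24,0.26]^\top$ has an $L_1$-norm loss below $0.19$. Yet it selects the wrong top two labels, which raises the expected Hamming loss by $0.2$.

Wang, Geng, and Xue [1, Theorem 2] proved that such damage is always controlled by the $L_1$-norm loss, and they founded their method RWLM-LDL on this result. Their presentation first gives two plug-in bounds, one for SLL and one for MLL. It then corrects the mismatch of scale between label distributions and conditional probabilities.

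This paper proves the theorem directly. Both classification losses are scaled squared distances between binary vectors, and the two classifiers being compared select equally many labels. The quadratic terms thus cancel, and a single linear expression remains to be bounded. We also recover the other four theorems of [1], three of them with better bounds.

Section 2 discusses earlier work. Section 3 states the main theorem and gives its entire proof. Section 4 treats the generalization bounds, Section 5 examines the constants and the extent of the simplification, and Section 6 concludes. The secondary results are proved in the Supplementary Material at the end.

## 2 Related Work

Three lines of research bear on this paper: the theory of LDL, plug-in classification, and Rademacher bounds.

Wang and Geng [2], [3] related the absolute loss of LDL to the SLL error, extending the plug-in decision theorem [5]. Wang *et al.* [1] then covered SLL and MLL together.

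For top-$k$ prediction, Wydmuch *et al.* [6, Theorem 2] bounded the precision regret by the largest error in the marginal probabilities. Chzhen [7] bounded the excess false-negative risk by a sum over exchanged pairs of labels. Lorieul *et al.* [8, Theorem 8] gave an $L_1$ bound for top-$k$ multi-class prediction. Adding and subtracting the estimated scores, and discarding a term by optimality of the prediction, is the standard device for such bounds (see, *e.g.*, [6], [9]). We use it too. Writing a loss as a squared distance or an inner product of encoded outputs is also known, from Weston *et al.* [10], Ciliberto *et al.* [11], and Nowak-Vila *et al.* [12]. The comparison inequalities of [11], [12] are stated for the squared error in the unnormalized conditional mean. Our proof combines these two known ideas and applies them directly to the normalized probabilities.

In Section 4, we adapt the contraction argument of Meir and Zhang [13] and Maurer [14]. We combine it with the ramp loss of margin theory [15] and the known Lipschitz continuity of softmax from the $L_\infty$-norm to the $L_1$-norm (see, *e.g.*, [16]).

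## 3 The One-Identity Approach

We first recall the setting of [1] in vector notation, then state the theorem, and then prove it.

### 3.1 Preliminaries

Let $\boldsymbol x\in\mathcal X\subseteq\mathbb R^q$ be a random instance, and let there be $m\ge2$ labels. The random label $\boldsymbol y$ and the output of a classifier $f$ are written as vectors in $\{0,1\}^m$. In SLL, these vectors have exactly one nonzero entry. All functions, including rules for breaking ties, are measurable.

The error probability $L(f)$ is the expected 0/1 loss in SLL and the expected fraction of wrong coordinates in MLL. Two distinct one-hot vectors differ in two coordinates, so both definitions read

$$
L(f)=\frac1M\,\mathbb E\|f(\boldsymbol x)-\boldsymbol y\|_2^2, \tag{1}
$$

with $M=2$ for SLL and $M=m$ for MLL.

Let $\boldsymbol\eta_{\boldsymbol x}$ be the vector of conditional label probabilities, $N_{\boldsymbol x}$ the sum of its entries, and $\hat{\boldsymbol\eta}_{\boldsymbol x}$ its normalization. Thus

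$$
\mathbb E[\boldsymbol y\mid\boldsymbol x]=\boldsymbol\eta_{\boldsymbol x}=N_{\boldsymbol x}\hat{\boldsymbol\eta}_{\boldsymbol x},\qquad 0\le N_{\boldsymbol x}\le M. \tag{2}
$$

If $N_{\boldsymbol x}=0$, any probability vector may serve as $\hat{\boldsymbol\eta}_{\boldsymbol x}$.

Let $d,g:\mathcal X\to\mathbb R^m$ be the ground-truth and the learned label distribution functions, with values $\boldsymbol d_{\boldsymbol x}$ and $\boldsymbol g_{\boldsymbol x}$. As in [1], $k(\boldsymbol x)$ equals $1$ in SLL, and in MLL it is the number of entries of $\boldsymbol\eta_{\boldsymbol x}$ that are at least $1/2$. The classifier $g^*$ selects the $k(\boldsymbol x)$ largest entries of $\boldsymbol d_{\boldsymbol x}$, and the induced classifier $\hat g$ selects the $k(\boldsymbol x)$ largest entries of $\boldsymbol g_{\boldsymbol x}$. Ties are broken arbitrarily.

In [1], $d$ is assumed to order the labels as $\eta$ does, which makes $g^*$ a Bayes classifier. Our results hold with or without this assumption.

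### 3.2 Relation between LDL and Classification

We keep the numbering of [1]. The first statement contains both of its plug-in bounds, since $2/M$ equals $1$ for SLL and $2/m$ for MLL.

**Theorem 1.** *For every $g$,*

$$
L(\hat g)-L(g^*)\le\frac2M\,\mathbb E\|\boldsymbol g_{\boldsymbol x}-\boldsymbol\eta_{\boldsymbol x}\|_1 .
$$

We do not need Theorem 1 for the main result. Supplementary Material A obtains it as a by-product.

**Theorem 2** (Relation between LDL and Classification)**.** *For every $g$, in both SLL and MLL,*

$$
L(\hat g)-L(g^*)\le 2\,\mathbb E\|\boldsymbol g_{\boldsymbol x}-\boldsymbol d_{\boldsymbol x}\|_1+2\,\mathbb E\|\boldsymbol d_{\boldsymbol x}-\hat{\boldsymbol\eta}_{\boldsymbol x}\|_1. \tag{3}
$$

The first term on the right is what training can reduce. The second measures how far the annotation is from the normalized conditional probabilities.

### 3.3 Proof of Theorem 2

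Put $\boldsymbol v=\frac{2N_{\boldsymbol x}}{M}\big(g^*(\boldsymbol x)-\hat g(\boldsymbol x)\big)\in[-2,2]^m$. Both $g^*(\boldsymbol x)$ and $\hat g(\boldsymbol x)$ have squared norm $k(\boldsymbol x)$. Expanding the squares in Eq. (1) and then using Eq. (2) therefore gives

$$
\begin{aligned}
L(\hat g)-L(g^*)&=\frac2M\,\mathbb E\langle g^*(\boldsymbol x)-\hat g(\boldsymbol x),\boldsymbol y\rangle\\
&=\mathbb E\big[\langle\boldsymbol v,\boldsymbol g_{\boldsymbol x}\rangle+\langle\boldsymbol v,\boldsymbol d_{\boldsymbol x}-\boldsymbol g_{\boldsymbol x}\rangle+\langle\boldsymbol v,\hat{\boldsymbol\eta}_{\boldsymbol x}-\boldsymbol d_{\boldsymbol x}\rangle\big].
\end{aligned}\tag{4}
$$

The first term in the bracket is nonpositive, because $\hat g$ selects the $k(\boldsymbol x)$ largest entries of $\boldsymbol g_{\boldsymbol x}$. Since $|v_j|\le2$, the other two are at most $2\|\boldsymbol g_{\boldsymbol x}-\boldsymbol d_{\boldsymbol x}\|_1$ and $2\|\boldsymbol d_{\boldsymbol x}-\hat{\boldsymbol\eta}_{\boldsymbol x}\|_1$. ∎

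## 4 Theoretical Results

We now turn to the sample-based theorems of [1]. Suppose that $\|\boldsymbol x\|_2\le\Lambda_2$ on $\mathcal X$, and let $\mathrm{SF}$ denote softmax. The maximum entropy models form the class

$$
\mathcal G=\{\boldsymbol x\mapsto\mathrm{SF}(\boldsymbol W^\top\boldsymbol x):\ \boldsymbol W=[\boldsymbol w_1,\dots,\boldsymbol w_m],\ \|\boldsymbol w_j\|_2\le\Lambda_1\text{ for all }j\}.
$$

Let $\boldsymbol x_1,\dots,\boldsymbol x_n$ be independent copies of $\boldsymbol x$, and let $0<\delta<1$. One estimate serves for all the bounds.

**Lemma 1.** *Let $\psi(\boldsymbol x,\boldsymbol p)\in[0,B]$ be $C$-Lipschitz in the probability vector $\boldsymbol p$ with respect to the $L_1$-norm. With probability at least $1-\delta$, every $g\in\mathcal G$ satisfies*

$$
\mathbb E\,\psi(\boldsymbol x,\boldsymbol g_{\boldsymbol x})\le\frac1n\sum_{i=1}^n\psi(\boldsymbol x_i,\boldsymbol g_{\boldsymbol x_i})+\frac{2C\Lambda_1\Lambda_2m}{\sqrt n}+B\sqrt{\frac{\log(1/\delta)}{2n}}.
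$$

Supplementary Material B proves the lemma, and Supplementary Material C deduces the two theorems below.

### 4.1 Upper Bound on Error Probability

Write $\hat R_{\ell_1}(g)=\frac1n\sum_i\|\boldsymbol g_{\boldsymbol x_i}-\boldsymbol d_{\boldsymbol x_i}\|_1$.

**Theorem 3** (Upper Bound on Error Probability)**.** *Assume, as in [1], that $d=\hat\eta$. With probability at least $1-\delta$, every $g\in\mathcal G$ satisfies*

$$
L(\hat g)\le L(g^*)+2\hat R_{\ell_1}(g)+\frac{4\Lambda_1\Lambda_2m}{\sqrt n}+4\sqrt{\frac{\log(1/\delta)}{2n}}.
$$

This implies [1, Theorem 3], whose third term has $8\sqrt2\,m^2$ in place of $4m$. The other terms are the same.

### 4.2 Upper Bound on Expected 0/1 Loss

Following [1], regard the set $Y_{\boldsymbol x}$ of labels selected by $g^*(\boldsymbol x)$ as the ground truth. Let $R(g)=\mathbb P(\hat g(\boldsymbol x)\ne g^*(\boldsymbol x))$ and

$$
\hat R_\rho(g)=\frac1n\sum_{i=1}^n\ \sum_{j\in Y_{\boldsymbol x_i},\,l\notin Y_{\boldsymbol x_i}}\max\Big(0,\,1-\frac{g_j(\boldsymbol x_i)-g_l(\boldsymbol x_i)}{\rho}\Big).
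$$

**Theorem 4** (Margin Bound for SLL and MLL)**.** *Fix $\rho>0$. With probability at least $1-\delta$, every $g\in\mathcal G$ satisfies*

$$
R(g)\le\hat R_\rho(g)+\frac{2\Lambda_1\Lambda_2m}{\rho\sqrt n}+\sqrt{\frac{\log(1/\delta)}{2n}}.
$$

This implies [1, Theorems 4 and 5], which have $8e^{2\Lambda_1\Lambda_2}m^2$ and $12e^{2\Lambda_1\Lambda_2}m^2$, respectively, in place of $2m$.

## 5 Further Analysis

### 5.1 How Tight Is the Bound?

The factor $2$ in Eq. (3) is just a bound on $|v_j|$. A closer look at $\boldsymbol v$ gives the best possible factor.

**Proposition 1.** *The common factor $2$ in Eq. (3) can be replaced by $1$ for SLL and by $2-1/m$ for MLL. Neither value can be lowered, even when $d=\hat\eta$ and $g$ outputs probability vectors.*

Supplementary Material D gives the proof.

### 5.2 What Has Been Simplified?

The shortest route to Theorem 2 that we can assemble from the earlier plug-in arguments [2], [6], [8] has five steps:

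1) Use the ranking assumption to identify $g^*$ with the top-$k$ rule for $\eta$.
2) Prove an $L_1$ plug-in bound for top-$k$ selection.
3) Express the SLL and MLL excess errors, separately, as top-$k$ regrets. This gives Theorem 1.
4) Apply the MLL bound to the rescaled model $N_{\boldsymbol x}\boldsymbol g_{\boldsymbol x}$, after checking that it induces the same classifier.
5) Insert $d$ by the triangle inequality.

In Section 3.3, step 1 disappears, since the optimality of $g^*$ is never used. The two computations of step 3 become one expansion of a square. No rescaled model is needed, since $N_{\boldsymbol x}$ is a nonnegative coefficient of $\boldsymbol v$. Steps 2 and 5 reduce to reading off the three terms of Eq. (4).

The gain lies in removing cases and intermediate results. The sign observation for the first term remains the classical one. We did not have access to the supplementary proofs of [1], so this comparison refers to its main text and to the route above.

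## 6 Conclusion

The relation between LDL and classification follows from one three-term identity that is valid for SLL and MLL alike. The identity shows that the ranking assumption is unnecessary for the inequality, and it leads to the optimal constants. One further lemma gives stronger forms of all the generalization bounds of [1].

Two questions are not addressed here:

1) In MLL, the number $k(\boldsymbol x)$ depends on $\eta$, as it does in [1]. What is the cost of estimating it?
2) What is the optimal dependence on $m$ in Theorems 3 and 4?

## Supplementary Material

Nothing below is used in the proof of Theorem 2.

### A. Proof of Theorem 1

Let $\boldsymbol u=g^*(\boldsymbol x)-\hat g(\boldsymbol x)\in[-1,1]^m$. By the first line of Eq. (4), the excess error equals $\frac2M\mathbb E\langle\boldsymbol u,\boldsymbol\eta_{\boldsymbol x}\rangle$. Since $\langle\boldsymbol u,\boldsymbol g_{\boldsymbol x}\rangle\le0$, we have $\langle\boldsymbol u,\boldsymbol\eta_{\boldsymbol x}\rangle\le\langle\boldsymbol u,\boldsymbol\eta_{\boldsymbol x}-\boldsymbol g_{\boldsymbol x}\rangle\le\|\boldsymbol\eta_{\boldsymbol x}-\boldsymbol g_{\boldsymbol x}\|_1$. ∎

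### B. Proof of Lemma 1

We use the standard Rademacher bound [15, Theorem 3.1], rescaled to the range $[0,B]$. For a class $\mathcal H$ of functions $\mathcal X\to[0,B]$, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies

$$
\mathbb E\,h(\boldsymbol x)\le\frac1n\sum_ih(\boldsymbol x_i)+\frac2n\,\mathbb E\sup_{h'\in\mathcal H}\sum_i\sigma_ih'(\boldsymbol x_i)+B\sqrt{\frac{\log(1/\delta)}{2n}}.
$$

Here the $\sigma_i$ are independent uniform signs, and the expectation on the right is over the signs and the sample. Fix the sample and put $\psi_i(\boldsymbol W)=\psi(\boldsymbol x_i,\mathrm{SF}(\boldsymbol W^\top\boldsymbol x_i))$. It suffices to show

$$
\mathbb E_\sigma\sup_{\boldsymbol W}\sum_i\sigma_i\psi_i(\boldsymbol W)\le C\Lambda_1\Lambda_2m\sqrt n. \tag{5}
$$

First, at a point where softmax has value $\boldsymbol p$, its derivative in the direction $\boldsymbol z$ has entries $p_j(z_j-\langle\boldsymbol p,\boldsymbol z\rangle)$. By the Cauchy–Schwarz inequality, its $L_1$-norm is at most

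$$
\Big(\sum_jp_jz_j^2-\langle\boldsymbol p,\boldsymbol z\rangle^2\Big)^{1/2}\le\|\boldsymbol z\|_\infty\le\mathbb E_{\boldsymbol\tau}|\langle\boldsymbol\tau,\boldsymbol z\rangle|,
$$

where $\boldsymbol\tau$ is uniform on $\{-1,1\}^m$. The last step holds because $z_j=\mathbb E[\tau_j\langle\boldsymbol\tau,\boldsymbol z\rangle]$. Integrating along a segment gives

$$
\psi_i(\boldsymbol W)-\psi_i(\boldsymbol W')\le C\,\mathbb E_{\boldsymbol\tau}|\langle\boldsymbol\tau,(\boldsymbol W-\boldsymbol W')^\top\boldsymbol x_i\rangle|.
$$

Next, we argue as in [13], [14]. For any bounded function $F$,

$$
\begin{aligned}
&2\,\mathbb E_{\sigma_i}\sup_{\boldsymbol W}\big[F(\boldsymbol W)+\sigma_i\psi_i(\boldsymbol W)\big]\\
&\quad=\sup_{\boldsymbol W,\boldsymbol W'}\big[F(\boldsymbol W)+F(\boldsymbol W')+\psi_i(\boldsymbol W)-\psi_i(\boldsymbol W')\big]\\
&\quad\le\mathbb E_{\boldsymbol\tau}\sup_{\boldsymbol W,\boldsymbol W'}\big[F(\boldsymbol W)+F(\boldsymbol W')+C|\langle\boldsymbol\tau,(\boldsymbol W-\boldsymbol W')^\top\boldsymbol x_i\rangle|\big]\\
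&\quad=2\,\mathbb E_{\boldsymbol\tau}\sup_{\boldsymbol W}\big[F(\boldsymbol W)+C\langle\boldsymbol\tau,\boldsymbol W^\top\boldsymbol x_i\rangle\big].
\end{aligned}
$$

In the last step, the symmetry between $\boldsymbol W$ and $\boldsymbol W'$ removes the absolute value. The supremum then splits into two, which have equal expectations because $\boldsymbol\tau$ and $-\boldsymbol\tau$ have the same law.

Finally, apply this for $i=1,\dots,n$ with independent vectors $\boldsymbol\tau_i$, each time conditioning on the other signs and letting $F$ collect the other summands. The left-hand side of Eq. (5) is then at most

$$
C\,\mathbb E\sup_{\boldsymbol W}\sum_{j=1}^m\Big\langle\boldsymbol w_j,\sum_i\tau_{ij}\boldsymbol x_i\Big\rangle
=C\Lambda_1\sum_{j=1}^m\mathbb E\Big\|\sum_i\tau_{ij}\boldsymbol x_i\Big\|_2
\le C\Lambda_1\Lambda_2m\sqrt n,
$$

since $\mathbb E\|\sum_i\tau_{ij}\boldsymbol x_i\|_2^2=\sum_i\|\boldsymbol x_i\|_2^2\le n\Lambda_2^2$. ∎

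### C. Proofs of Theorems 3 and 4

For Theorem 3, apply Lemma 1 to $\psi(\boldsymbol x,\boldsymbol p)=\|\boldsymbol p-\boldsymbol d_{\boldsymbol x}\|_1$, with $B=2$ and $C=1$. Substitute the result into Eq. (3), whose last term is zero. ∎

For Theorem 4, let $\phi(t)=\min(1,\max(0,1-t/\rho))$ and

$$
\psi(\boldsymbol x,\boldsymbol p)=\max_{j\in Y_{\boldsymbol x},\,l\notin Y_{\boldsymbol x}}\phi(p_j-p_l),
$$

where an empty maximum is $0$. Lemma 1 applies with $B=1$ and $C=1/\rho$, and the empirical mean of $\psi$ is at most $\hat R_\rho(g)$.

Suppose that $\hat g(\boldsymbol x)\ne g^*(\boldsymbol x)$. As both select $k(\boldsymbol x)$ labels, $\hat g$ omits some $j\in Y_{\boldsymbol x}$ and selects some $l\notin Y_{\boldsymbol x}$. Hence $g_j(\boldsymbol x)\le g_l(\boldsymbol x)$ and $\psi(\boldsymbol x,\boldsymbol g_{\boldsymbol x})=1$. It follows that $R(g)\le\mathbb E\,\psi(\boldsymbol x,\boldsymbol g_{\boldsymbol x})$. ∎

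### D. Proof of Proposition 1

In SLL, $N_{\boldsymbol x}=1$ and $M=2$, so $|v_j|\le1$. In MLL, $\boldsymbol v=\boldsymbol 0$ if $k(\boldsymbol x)=m$. Otherwise some entry of $\boldsymbol\eta_{\boldsymbol x}$ is below $1/2$, so $N_{\boldsymbol x}<m-1/2$ and $|v_j|\le2-1/m$. Eq. (4) now gives both improved bounds.

For optimality, let $\mathcal X$ be a single point, let $d=\hat\eta$, and let $0<\varepsilon<1/2$.

In SLL, take $\boldsymbol\eta=[1,0,\dots,0]^\top$ and $\boldsymbol g=[\frac12-\varepsilon,\frac12+\varepsilon,0,\dots,0]^\top$. The excess error is $1$ and $\|\boldsymbol g-\boldsymbol d\|_1=1+2\varepsilon$. Their ratio tends to $1$ as $\varepsilon\to0$.

In MLL, take independent labels with

$$
\boldsymbol\eta=\big[1,\dots,1,\tfrac12-\varepsilon\big]^\top,\qquad N=m-\tfrac12-\varepsilon,\qquad
\boldsymbol g=\tfrac1N\big[\underbrace{1,\dots,1}_{m-2},\tfrac34-\varepsilon,\tfrac34\big]^\top .
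$$

Then $\boldsymbol g$ is a probability vector and $k=m-1$. The classifier $g^*$ omits label $m$, while $\hat g$ omits label $m-1$. The excess error is $\frac2m(\frac12+\varepsilon)$, and $\|\boldsymbol g-\boldsymbol d\|_1=(\frac12+2\varepsilon)/N$. Their ratio tends to $2-1/m$ as $\varepsilon\to0$. ∎
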